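\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}

\title{On the Optimal Control of Nonlinear Relaxation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear relaxation systems have static optimal controllers for two H-infinity type
problems. We extend this result to systems with a general convex dissipation
potential, which may be nonlinear, nonsmooth and infinite dimensional. When a convex
penalty on the output or the input is balanced against an energy measure, a resistor
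that does not depend on the plant is optimal. This holds at every level of disturbance
power, even against controllers that know the disturbance in advance, and the optimal
cost is explicit. We also solve the standard H-infinity output feedback problem for
nonlinear one-ports when control is sufficiently expensive. The results are applied to
nonlinear diffusion and sparse regression.
\end{abstract}

\section{Introduction}

This paper concerns the optimal control of systems with one type of linear energy
storage and nonlinear dissipation. Examples include:
\begin{enumerate}
\item Networks of capacitors, monotone resistors, diodes and transformers.
\item Massless mechanical systems with springs and dry friction.
\item Diffusion with a nonlinear flux law.
\item Gradient flows for nonsmooth convex optimisation.
\end{enumerate}

The linear members of this class are the relaxation systems of Willems \cite{Wil72}.
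For such a system with transfer function $G$, Pates, Bergeling and Rantzer
\cite[Theorem 2]{PBR19} proved that $u=-\alpha^{-2}G(0)y$ minimises the worst case of
$\int y^Ty+\alpha^2u^Tu\,dt$. They also proved that $u=-\alpha^{-2}y$ minimises the
worst case of $\int y^Ty+\alpha^2u^T\bar y\,dt$, where $\bar y$ is the response to $u$
alone.\footnote{The factor is printed as $\alpha^{-1}$ in \cite{PBR19}. With the weight
$\alpha^2$, Lemma 1 of that paper gives $\alpha^{-2}$.} Related formulas are known for
other passive reciprocal networks \cite{Pat22}, systems with a bottleneck frequency
\cite{BPR21} and symmetrizable systems \cite{TS24}. All of these concern linear plants
and quadratic costs. Nonlinear notions of relaxation have been developed from the
viewpoint of storage functions \cite{CWS23,vdS24}, but we know of no nonlinear
counterpart of the optimal control result. Convex costs enter H-infinity control in
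\cite{HGH25} for linear discrete time plants, and in inverse optimal design
\cite{KL98}, where the cost is derived from a Lyapunov function. For general nonlinear
plants, the output feedback problem leads to an infinite dimensional controller
\cite{JB95}.

We show that the resistive control law
\begin{equation}\label{eq:law}
-u\in\partial\varphi(y)
\end{equation}
is exactly optimal for nonlinear relaxation systems in two dual problems. One balances
a convex output penalty $\varphi(y)$ against an energy measure of the control effort.
The other balances the input penalty $\varphi^*(-u)$, which can encode saturation,
against an energy measure of the regulation error. This is Theorem~\ref{thm:main},
which contains both parts of \cite[Theorem 2]{PBR19}. The standard cost
$\int y^Ty+\alpha^2u^Tu\,dt$ is harder for nonlinear plants, and we do not solve it in
full generality. Theorem~\ref{thm:port} solves it for smooth one-ports of any order
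when $\alpha$ is large enough. The optimal controller is again static. These results
are in Section~\ref{sec:res}, and applications follow in Section~\ref{sec:ex}.

\section*{Notation}

$X$ and $Y$ are real separable Hilbert spaces. A \emph{potential} is a convex lower
semicontinuous function $f$ with values in $[0,\infty]$ and $f(0)=0$. Its
subdifferential is $\partial f$, and its conjugate
$f^*(\xi)=\sup_x\ip{\xi}{x}-f(x)$ is again a potential. The Fenchel--Young inequality
states that $f(x)+f^*(\xi)\ge\ip{\xi}{x}$, with equality if and only if
$\xi\in\partial f(x)$, or equivalently $x\in\partial f^*(\xi)$. A potential that is
finite everywhere is continuous and has a subgradient at every point \cite{BC17}.

\section{Preliminaries}

We model the plant as a resistive multiport with capacitors across its internal ports.
The inner product on $X$ is chosen so that $\half|x|^2$ is the stored energy.

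\begin{definition}
The \emph{relaxation system} with potential $F$ on $X\times Y$ is
\begin{equation}\label{eq:plant}
\xi=w-\dot x,\qquad (\xi,u)\in\partial F(x,y),\qquad x(0)=0 .
\end{equation}
A trajectory driven by $w\in L^2_{\rm loc}([0,\infty);X)$ consists of
$x\in H^1_{\rm loc}([0,\infty);X)$ and measurable $Y$-valued signals $u,y$ that
satisfy \eqref{eq:plant} almost everywhere.
\end{definition}

Here $x$ and $y$ are voltages, $\xi$ and $u$ are the currents into the resistive part,
$w$ is the disturbance, and $F$ is Millar's co-content \cite{Mil51}.

\begin{example}\label{ex:lin}
The plants of \cite{PBR19} are $\dot x=Ax+Bu+w$, $y=Cx+Du$, with $Q\succ0$,
$QA=A^TQ\preceq0$, $QB=C^T$ and $D\succeq0$. Give $X=\R^n$ the inner product
$x^TQx'$, and put
\[
F(x,y)=-\half x^TQAx+\half(y-Cx)^TD^\dagger(y-Cx)
\]
if $y-Cx\in\operatorname{range}D$, and $F=\infty$ otherwise. Then
$(\xi,u)\in\partial F(x,y)$ says that $\xi=-Ax-Bu$ and $y=Cx+Du$, so these plants have
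the form \eqref{eq:plant}.
\end{example}

We need the following classical result \cite[Theorem 3.6 and Lemma 3.3]{Bre73}.

\begin{theorem}\label{thm:brezis}
Let $f$ be a potential on $X$ and let $w\in L^2(0,T;X)$. There is a unique
$x_f\in H^1(0,T;X)$ with $x_f(0)=0$ and $\xi_f:=w-\dot x_f\in\partial f(x_f)$ almost
everywhere. The function $f(x_f(t))$ is absolutely continuous, with derivative
$\ip{\xi_f}{\dot x_f}$.
\end{theorem}

We call $(x_f,\xi_f)$ the \emph{flow} of $f$. Expanding $|w|^2=|\dot x_f+\xi_f|^2$
gives
\begin{equation}\label{eq:energy}
\int_0^T|\xi_f|^2dt=\int_0^T\big(|w|^2-|\dot x_f|^2\big)dt-2f(x_f(T))
\le\int_0^T|w|^2dt .
\end{equation}

Throughout, $\varphi$ is a finite potential on $Y$ with $\varphi(y)\to\infty$ as
$|y|\to\infty$. Leaving the ports open ($u=0$), closing them with \eqref{eq:law}, and
shorting them ($y=0$) give three potentials on $X$, defined by
\[
F_o^*(v)=F^*(v,0),\qquad F_c(x)=\min_y\,\{F(x,y)+\varphi(y)\},\qquad F_s(x)=F(x,0).
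\]
They satisfy $F_o^*\ge F_c^*\ge F_s^*\ge0$. Lemma~\ref{lem:loop} in the Appendix
collects the properties of $F_c$.

Consider any trajectory of \eqref{eq:plant}, and let $(x_o,\xi_o)$ and $(x_s,\xi_s)$
be the flows of $F_o$ and $F_s$ under the same $w$. We measure the distance from the
trajectory to these flows by the Bregman divergences
\[
d_o=F(x,y)+F_o^*(\xi_o)-\ip{\xi_o}{x},\qquad
d_s=F_s(x_s)+F^*(\xi,u)-\ip{\xi}{x_s}.
\]
Both are nonnegative by the Fenchel--Young inequality for $F$. Adding the stored
energy gives the \emph{energy measures}
\[
E_o(T)=\half|x(T)-x_o(T)|^2+2\int_0^Td_o\,dt,\qquad
E_s(T)=\half|x(T)-x_s(T)|^2+2\int_0^Td_s\,dt .
\]

To interpret them, return to Example~\ref{ex:lin}. There $F$ is quadratic, so
$F(p)+F^*(q')-\ip{q'}{p}=\half\ip{q-q'}{p-p'}$ whenever $q\in\partial F(p)$ and
$q'\in\partial F(p')$. Let $y_o$ be the open circuit output, and $u_s$ an input that
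holds the output at zero. Since $\xi-\xi_o=-(\dot x-\dot x_o)$ and
$\xi-\xi_s=-(\dot x-\dot x_s)$, we obtain
\begin{equation}\label{eq:linE}
E_o(T)=\int_0^Tu^T(y-y_o)\,dt=\int_0^Tu^T\bar y\,dt,\qquad
E_s(T)=\int_0^Ty^T(u-u_s)\,dt .
\end{equation}
So $E_o$ is the control effort of \cite{PBR19}, and $E_s$ is its dual. For nonlinear
plants \eqref{eq:linE} need not hold: as usual in nonlinear network theory, twice the
co-content takes the place of the power. Indeed, if $F$ is smooth and $w$ is constant,
then at equilibrium $d_o$ is the integral of $\ip{u}{dy}$ along the port
characteristic, starting from the open circuit point.

\section{Results}\label{sec:res}

A \emph{controller} is any rule that assigns to each $w$ a trajectory of
\eqref{eq:plant} driven by $w$. It may be nonlinear and time varying, and it may use
the state and the entire future of $w$. In a nonlinear problem the size of the
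disturbance matters. Given a cost $J(T)$, we therefore consider the worst average cost
at each power level $r>0$,
\[
\Gamma(r)=\sup\Big\{\frac{J(T)}{T}\;:\;T>0,\ \int_0^T|w|^2dt\le rT\Big\}.
\]
A controller \emph{solves} a problem if it minimises $\Gamma(r)$ for every $r$
simultaneously. It then also minimises the gain, that is, the least $\gamma$ with
$J(T)\le\gamma^2\int_0^T|w|^2dt$ for all $w$ and $T$, because
$\gamma^2=\sup_r\Gamma(r)/r$.

\begin{problem}\label{p1}
Let $\alpha>0$. Minimise $\Gamma$ for $J(T)=\int_0^T|y|^2+\alpha^2|u|^2\,dt$.
\end{problem}

\begin{problem}\label{p2}
Minimise $\Gamma$ for $J(T)=2\int_0^T\varphi(y)\,dt+E_o(T)$.
\end{problem}

\begin{problem}\label{p3}
Minimise $\Gamma$ for $J(T)=E_s(T)+2\int_0^T\varphi^*(-u)\,dt$.
\end{problem}

\begin{remark}
Problem~\ref{p1} has the first cost of \cite{PBR19}. For a linear plant and
$\varphi(y)=|y|^2/(2\alpha^2)$, Problem~\ref{p2} has the second, divided by
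$\alpha^2$. With this $\varphi$, the input penalty in Problem~\ref{p3} is
$\alpha^2|u|^2$.
\end{remark}

We can now state the main result. Its assumption says that the open circuit flow has
an equilibrium for every constant disturbance. In Example~\ref{ex:lin} this means that
$A$ is invertible, as the formula for $G(0)$ in \cite{PBR19} requires.

\begin{theorem}\label{thm:main}
Suppose that $F^*(v,0)<\infty$ for all $v\in X$. Then \eqref{eq:law} and
\eqref{eq:plant} have a trajectory for every $w$, its state is unique, and:
\begin{enumerate}
\item The law \eqref{eq:law} solves Problem~\ref{p1}, provided there is a continuous
convex $c:X\to\R$ such that $|y|^2+\alpha^2|u|^2\ge c(\xi)$ whenever
$(\xi,u)\in\partial F(x,y)$, with equality if also $-u\in\partial\varphi(y)$.
\item The law \eqref{eq:law} solves Problem~\ref{p2}. Here put $c=2(F_o^*-F_c^*)$.
\item The law \eqref{eq:law} solves Problem~\ref{p3}. Here put $c=2(F_c^*-F_s^*)$.
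\end{enumerate}
In each case the optimal value of $\Gamma(r)$ is
\[
V(r)=\sup\Big\{\sum_{i=1}^Np_ic(v_i)\;:\;N\ge1,\ p_i>0,\ \sum_ip_i=1,\
\sum_ip_i|v_i|^2\le r\Big\},
\]
and the optimal gain satisfies $\gamma^2=\sup_{v\ne0}c(v)/|v|^2$.
\end{theorem}

The closed loop is the flow of $F_c$, so
$\frac{d}{dt}\half|x|^2\le\ip{w}{x}-F_c(x)$. Its origin is therefore stable. If
$F(x,y)\ge\mu|x|^2$ for some $\mu>0$, the origin is exponentially stable and $V$ is
finite. Two examples explain the statement before we turn to its proof.

\begin{example}
Take the plant of Example~\ref{ex:lin} with $A$ invertible. Then
$y=G(0)u-CA^{-1}\xi$. For fixed $\xi$, the quantity $|y|^2+\alpha^2|u|^2$ is minimised
exactly when $u=-\alpha^{-2}G(0)y$, and the minimum $c(\xi)$ is a convex quadratic.
Let $P$ be the orthogonal projection onto $\ker G(0)=\ker B\cap\ker D$, so that $Py=0$
always. Part 1 then applies with $\varphi(y)=y^T(G(0)+P)y/(2\alpha^2)$, and part 2
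applies with $\varphi(y)=|y|^2/(2\alpha^2)$. The lower bounds proved below for these
parts use only the integral of the nonnegative running cost, so they hold for the
infinite horizon costs as well. This recovers \cite[Theorem 2]{PBR19}.
\end{example}

\begin{example}
Let $X=Y=\R$ and $\varphi(y)=y^2/2$. An RC circuit whose voltage is clamped by diodes
has $F=x^2/2$ on $\{y=x,\ |x|\le1\}$ and $F=\infty$ elsewhere. In Problem~\ref{p2},
$c(v)$ is then a concave nondecreasing function of $v^2$, and $u=-y$ attains the
optimal value
\[
V(r)=c(\sqrt r)=\begin{cases} r/2,& r\le1,\\ 2\sqrt r-1-r/2,&1\le r\le4,\\
1,& r\ge4.\end{cases}
\]
If instead $F=|x|+x^2/2$ on $\{y=x\}$, then $c(v)=\half\max(|v|-1,0)^2$ and
$V(r)=r/2$. A constant disturbance of power $r\le1$ now costs nothing, and the worst
case is approached by rare large bursts. Unlike in the linear theory, constant
disturbances do not determine $V$.
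\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:loop} and Theorem~\ref{thm:brezis}, closed loop trajectories exist,
and along each of them $(x,\xi)$ is the flow of $F_c$. The functions $F_o^*$, $F_c^*$
and $F_s^*$ are finite, so they have subgradients everywhere. In all three cases
$c\ge0$ and $c(0)=0$. For part 1 this follows from the equality condition and
Lemma~\ref{lem:loop}, since every $v$ lies in some $\partial F_c(x)$ and the origin is
a closed loop equilibrium. Write $\ell\ge0$ for the running cost, which in the three
problems is
\[
|y|^2+\alpha^2|u|^2,\qquad 2\varphi(y)+2d_o,\qquad 2\varphi^*(-u)+2d_s .
\]
Following the plan of \cite{PBR19}, we first bound every controller from below using
slow disturbances. We then show that no disturbance makes \eqref{eq:law} exceed this
bound.

\medskip\noindent\emph{Stage 1: every controller has $\Gamma(r)\ge V(r)$.}
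Fix a controller with $\Gamma(r)<\infty$. Take weights $p_i>0$ with sum one, and
vectors with
\[
0=|v_1|\le|v_2|\le\dots\le|v_N|,\qquad \sum_ip_i|v_i|^2<r .
\]
It suffices to prove that $\Gamma(r)\ge\sum_ip_ic(v_i)$. Indeed, any combination in
the definition of $V(r)$ takes this form after it is mixed with the point $0$, using
an arbitrarily small weight.

For $L>0$ define intervals $I_i=[s_i,t_i]$ by $s_1=0$, $t_i=s_i+p_iL$ and
$s_{i+1}=t_i+1$. Put $T=t_N=L+N-1$. Let $w=v_i$ on $I_i$, and $w=0$ after $T$. The
gaps between the intervals are filled as follows. In Problem~\ref{p1}, set $w=0$
there. In Problems~\ref{p2} and~\ref{p3}, let $f=F_o$ and $f=F_s$ respectively, and
choose $a_i\in\partial f^*(v_i)$ with $a_1=0$. Lemma~\ref{lem:steer} fills the gaps
with bounded signals, independent of $L$ up to translation, such that
\[
x_f=a_i\quad\text{and}\quad \xi_f=v_i\quad\text{on } I_i .
\]

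Let $t$ be one of the endpoints $t_1,s_2,t_2,\dots,s_N,t_N$. As $L\to\infty$, the
average of $|w|^2$ over $[0,t]$ tends to
$\sum_{i\le k}p_i|v_i|^2/\sum_{i\le k}p_i$ for some $k$. This is less than $r$,
because the $|v_i|$ are nondecreasing. So for large $L$,
\begin{equation}\label{eq:Jt}
J(t)\le\Gamma(r)\,t=O(L)\quad\text{at each of these endpoints.}
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\int_{I_i}\ell\,dt\ge p_iL\,c(v_i)-O(\sqrt L),\qquad i=2,\dots,N .
\end{equation}

In Problem~\ref{p2}, the definitions of $F_c$ and $F_c^*$ give
\[
\half\ell\ge F_c(x)-\ip{\xi_o}{x}+F_o^*(\xi_o)\ge F_o^*(\xi_o)-F_c^*(\xi_o).
\]
Since $\xi_o=v_i$ on $I_i$, this proves \eqref{eq:claim}.

In the other two problems we find vectors $e_i$, independent of $L$, with
\begin{equation}\label{eq:tangent}
\ell\ge c(v_i)-\ip{e_i}{\dot x}\quad\text{on } I_i ,
\end{equation}
and we show that $|x(s_i)|+|x(t_i)|=O(\sqrt L)$. Integrating \eqref{eq:tangent} then
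gives \eqref{eq:claim}. Note that $\xi=v_i-\dot x$ on $I_i$.

In Problem~\ref{p3}, choose $b_i\in\partial F_c^*(v_i)$. By \eqref{eq:conj} and the
identity $F_s(a_i)-\ip{v_i}{a_i}=-F_s^*(v_i)$,
\[
\half\ell\ge F_c^*(\xi)+F_s(a_i)-\ip{\xi}{a_i}
\ge F_c^*(v_i)-F_s^*(v_i)-\ip{b_i-a_i}{\dot x}.
\]
This is \eqref{eq:tangent} with $e_i=2(b_i-a_i)$. The bound on $x$ follows from
\eqref{eq:Jt}, because $\half|x(t)-a_i|^2\le J(t)$ for $t\in I_i$.

In Problem~\ref{p1} we have $\ell\ge c(\xi)$, so \eqref{eq:tangent} holds for any
$e_i\in\partial c(v_i)$. Since $F(0,0)=0$, the subgradient inequality gives
$F(x,y)\le\ip{\xi}{x}+\ip{u}{y}$. Hence
\[
\frac{d}{dt}\half|x|^2=\ip{w-\xi}{x}\le\ip{w}{x}-F(x,y)+\ip{u}{y}
\le F_o^*(w)+\frac{\ell}{2\alpha}.
\]
Here $w$ takes only the values $v_1,\dots,v_N$, so \eqref{eq:Jt} again gives the bound
on $x$.

Summing \eqref{eq:claim}, and using $\ell\ge0$ and $c(v_1)=0$, we find
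\[
\Gamma(r)(L+N-1)\ge J(T)\ge L\sum_ip_ic(v_i)-O(\sqrt L).
\]
Dividing by $L$ and letting $L\to\infty$ completes Stage 1.

\medskip\noindent\emph{Stage 2: the law \eqref{eq:law} has $\Gamma(r)\le V(r)$.}
We use a comparison between two flows. It is a variant of the error estimates
associated with the Brezis--Ekeland--Nayroles principle; see \cite{BE76,AKK26}. Let
$f$ and $g$ be potentials with finite conjugates, driven by the same $w$. Because
$\xi_g\in\partial g(x_g)$ and $x_f\in\partial f^*(\xi_f)$,
\[
g(x_g)=\ip{\xi_g}{x_g}-g^*(\xi_g),\qquad
f^*(\xi_f)\le f^*(\xi_g)-\ip{x_f}{\xi_g-\xi_f}.
\]
Add these, subtract $\ip{\xi_f}{x_g}$, and use $\xi_g-\xi_f=-(\dot x_g-\dot x_f)$.
This gives
\begin{equation}\label{eq:compare}
g(x_g)+f^*(\xi_f)-\ip{\xi_f}{x_g}\le
(f^*-g^*)(\xi_g)-\frac{d}{dt}\half|x_g-x_f|^2 .
\end{equation}
In closed loop, Lemma~\ref{lem:loop} gives $F(x,y)+\varphi(y)=F_c(x)$ and
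$F^*(\xi,u)+\varphi^*(-u)=F_c^*(\xi)$. So the left side of \eqref{eq:compare} equals
$\ell/2$ if we take $(f,g)=(F_o,F_c)$ in Problem~\ref{p2}, and $(f,g)=(F_c,F_s)$ in
Problem~\ref{p3}. In both cases
\[
J(T)=\half|x_g(T)-x_f(T)|^2+\int_0^T\ell\,dt\le\int_0^Tc(\xi_g)\,dt .
\]
In Problem~\ref{p1}, the hypothesis gives $J(T)=\int_0^Tc(\xi_g)\,dt$ with $g=F_c$.

We may assume that $V(r)<\infty$. The function $V$ is nonnegative, nondecreasing and
concave on $[0,\infty)$. It is therefore finite, and has a supergradient
$\lambda\ge0$ at $r$. For every $v$,
\[
c(v)\le V(|v|^2)\le V(r)+\lambda(|v|^2-r).
\]
If $\int_0^T|w|^2dt\le rT$, then \eqref{eq:energy} gives
\[
J(T)\le TV(r)+\lambda\Big(\int_0^T|\xi_g|^2dt-rT\Big)\le TV(r).
\]
Thus $\Gamma(r)\le V(r)$. Finally, the definition of $V$ gives
$\sup_rV(r)/r=\sup_{v\ne0}c(v)/|v|^2$.
\end{proof}

The condition in part 1 is restrictive for nonlinear plants, because the analogue of
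$G(0)$ depends on the unmeasured state. For one-ports we can do without it, if we
compare gains among output feedbacks. Consider
\begin{equation}\label{eq:port}
\dot x=-\nabla f(x)+bu+w,\qquad y=b^Tx,\qquad x(0)=0,
\end{equation}
where $0\ne b\in\R^n$, and $f$ is a $C^1$ potential with $f(x)/|x|\to\infty$ as
$|x|\to\infty$. An \emph{output feedback} is any map $\mathcal K$, causal or not, from
signals $y\in H^1_{\rm loc}$ with $y(0)=0$ to signals $u\in L^2_{\rm loc}$. It
\emph{achieves} $\gamma$ if every trajectory with $u=\mathcal K(y)$ satisfies
\[
\int_0^Ty^2+\alpha^2u^2\,dt\le\gamma^2\int_0^T|w|^2dt\quad\text{for all }T .
\]

\begin{theorem}\label{thm:port}
Let $0<\gamma<\alpha/|b|$, and put
\[
h(x,u)=(b^Tx)^2+\alpha^2u^2-\gamma^2|\nabla f(x)-bu|^2,\qquad
H(y,u)=\max_{b^Tx=y}h(x,u).
\]
Then $H(y,\cdot)$ has a unique minimiser $\kappa(y)$, which is continuous in $y$, and
the following are equivalent:
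\begin{enumerate}
\item[(i)] Some output feedback achieves $\gamma$.
\item[(ii)] $\min_uH(y,u)\le0$ for every $y\in\R$.
\item[(iii)] The static law $u=\kappa(y)$ has a trajectory for every $w$, and achieves
$\gamma$.
\end{enumerate}
If the infimum $\gamma_*$ of the achievable gains is less than $\alpha/|b|$, then a
static law attains it.
\end{theorem}

\begin{proof}
By convexity, $|\nabla f(x)|\ge f(x)/|x|\to\infty$. For $(y,u)$ in a compact set, the
maximum defining $H$ can therefore be restricted to a compact set of $x$. Hence $H$ is
finite and continuous. Each $h(x,\cdot)$ is a quadratic with leading coefficient
$\alpha^2-\gamma^2|b|^2>0$. So $H(y,\cdot)$ is strongly convex, uniformly in $y$, and
$\kappa$ is well defined and continuous. Clearly (iii) implies (i).

\emph{(i) implies (ii).} Fix $y_0$, and put $y(t)=\min(t,1)y_0$ and
$u=\mathcal K(y)$. For any $x_0$ with $b^Tx_0=y_0$, set
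\[
x(t)=\min(t,1)x_0,\qquad w=\dot x+\nabla f(x)-bu .
\]
This is a closed loop trajectory, and its input $u$ is the same for all such $x_0$.
Let $\bar u_T$ be the mean of $u$ over $[1,T]$. Jensen's inequality and (i) give
\[
(T-1)\,h(x_0,\bar u_T)\le\int_1^Th(x_0,u(t))\,dt\le\gamma^2\int_0^1|w|^2dt .
\]
The right side does not depend on $T$. Applying this to one $x_0$ shows that
$\bar u_T$ stays bounded as $T\to\infty$. Let $\bar u$ be a limit point. Applying it
to each $x_0$ now gives $h(x_0,\bar u)\le0$, so $H(y_0,\bar u)\le0$.

\emph{(ii) implies (iii).} The closed loop is $\dot x=-\nabla\Phi(x)+w$, where
\[
\Phi(x)=f(x)-\int_0^{b^Tx}\kappa(s)\,ds .
\]
We first show that $\Phi\ge0$. The function $g(y)=\min_{b^Tx=y}f(x)$ is convex. A
number $\sigma$ is a subgradient of $g$ at $y$ exactly when $\nabla f(x_y)=\sigma b$,
where $x_y$ is a minimiser. So $g$ is differentiable and $\nabla f(x_y)=g'(y)b$. From
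$h(x_y,\kappa(y))\le0$ and $\gamma|b|<\alpha$ we obtain
\[
y^2+\alpha^2\kappa(y)^2\le\alpha^2\big(g'(y)-\kappa(y)\big)^2 .
\]
Thus $g'(y)(g'(y)-2\kappa(y))>0$ for $y\ne0$. Since $yg'(y)\ge0$, it follows that
$g'(y)-2\kappa(y)$ has the sign of $y$. Hence $\int_0^y\kappa\le g(y)/2$, and
$\Phi\ge f/2\ge0$.

The identity in \eqref{eq:energy} holds with $\Phi$ in place of $f$, by the ordinary
chain rule. It gives
\[
\int_0^T|\nabla\Phi(x)|^2+|\dot x|^2\,dt\le\int_0^T|w|^2dt .
\]
So local solutions, which exist by Carath\'eodory's theorem, extend to all times.
Moreover (ii) says that $y^2+\alpha^2\kappa(y)^2\le\gamma^2|\nabla\Phi(x)|^2$ whenever
$y=b^Tx$. Integrating proves (iii).

Finally let $\gamma_k\downarrow\gamma_*$ with $\gamma_1<\alpha/|b|$, and fix $y$. The
corresponding minimisers $u_k$ satisfy $h(x,u_k)\le0$ at level $\gamma_k$, for all $x$
with $b^Tx=y$. The leading coefficients are bounded away from zero, so the $u_k$ are
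bounded. A limit point satisfies the same inequalities at level $\gamma_*$. Taking
$y\ne0$ shows that $\gamma_*>0$, and so (ii) and (iii) hold at $\gamma_*$.
\end{proof}

\begin{remark}
Suppose that $|b^Tx|\le\gamma_0|\nabla f(x)|$ for all $x$, which is true for some
$\gamma_0$ whenever $f$ is strongly convex. By \eqref{eq:energy}, $u=0$ achieves
$\gamma_0$. Theorem~\ref{thm:port} then gives an optimal output feedback for every
$\alpha>\gamma_0|b|$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Boundary Control of Nonlinear Diffusion}

Let $\Omega$ be a bounded Lipschitz domain, $p\ge2$, $X=L^2(\Omega)$ and
$Y=L^2(\partial\Omega)$. Put
\[
F(x,y)=\int_\Omega\tfrac1p|\nabla x|^p+\half x^2
\]
if $x\in W^{1,p}(\Omega)$ has trace $y$, and $F=\infty$ otherwise. On a sublevel set
of $F$, $x$ is bounded in $W^{1,p}$. Since the trace is weakly continuous, $F$ is a
potential. The system \eqref{eq:plant} is the weak form of
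\[
\dot x=\operatorname{div}(|\nabla x|^{p-2}\nabla x)-x+w\ \text{ in }\Omega,\qquad
|\nabla x|^{p-2}\partial_nx=u,\quad y=x\ \text{ on }\partial\Omega .
\]
As $F^*(v,0)\le|v|^2/2$, Theorem~\ref{thm:main} applies. With
$\varphi(y)=|y|^2/(2\alpha^2)$, the Robin condition $u=-\alpha^{-2}y$ solves
Problems~\ref{p2} and~\ref{p3} for every $\Omega$ and $p$. Interior sensors,
communication along the boundary and preview of $w$ cannot improve on this pointwise
law.

For a plant with finitely many ports we can also impose saturation. Let
$\varphi^*(u)=\alpha^2|u|^2/2$ if all $|u_i|\le1$, and $\varphi^*(u)=\infty$
otherwise. Then $\varphi$ is a sum of Huber functions, and Problem~\ref{p3} is solved
by the decentralised law $u_i=-\operatorname{sat}(y_i/\alpha^2)$.

\subsection{Solving Sparse Regression Problems Using Circuits}

Let $M\in\R^{m\times n}$ and $\lambda,\varepsilon>0$. Put
$F(x,y)=\lambda\|x\|_1+\varepsilon|x|^2/2$ if $y=Mx$, and $F=\infty$ otherwise. The
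plant is
\[
\dot x\in-\lambda\,\partial\|x\|_1-\varepsilon x+M^Tu+w,\qquad y=Mx .
\]
It consists of capacitors, each in parallel with a resistor and a current limiter,
coupled through transformers. Terminate the ports with resistors $u=-\alpha^{-2}y$ and
apply the constant current $w=\alpha^{-2}M^Tz$. The closed loop is the gradient flow
of the strongly convex function
\[
\frac{1}{2\alpha^2}|Mx-z|^2+\lambda\|x\|_1+\frac\varepsilon2|x|^2 ,
\]
so $x$ converges exponentially to the elastic net estimate for the data $z$. By
Theorem~\ref{thm:main}, the same resistors solve Problems~\ref{p2} and~\ref{p3} with
$\varphi(y)=|y|^2/(2\alpha^2)$. This is a nonsmooth counterpart of the least squares
circuit in \cite{PBR19}.

\section{Conclusions}

The optimality of resistive feedback for relaxation systems extends to convex
nonlinear dissipation, convex penalties and infinite dimensions. For the two
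energy-based costs the optimal resistor is independent of the plant, and it is optimal
at every disturbance power. For the standard quadratic cost, static output feedback is
optimal for smooth nonlinear one-ports whenever $\gamma_*<\alpha/|b|$. That cost
remains open for larger gains and for general nonlinear multiports, and we have not
treated nonlinear storage elements.

\section*{Appendix}

The first lemma is a standard elimination of variables; compare \cite{CHK16}.

\begin{lemma}\label{lem:loop}
The minimum defining $F_c$ is attained, $F_c$ is a potential, and for all $\xi$ and
$u$,
\begin{equation}\label{eq:conj}
F^*(\xi,u)+\varphi^*(-u)\ge F_c^*(\xi).
\end{equation}
Moreover $\xi\in\partial F_c(x)$ if and only if there are $y,u$ with
$(\xi,u)\in\partial F(x,y)$ and $-u\in\partial\varphi(y)$. Any such $y,u$ satisfy
$F(x,y)+\varphi(y)=F_c(x)$ and give equality in \eqref{eq:conj}. They can be chosen
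measurably along any flow of $F_c$.
\end{lemma}

\begin{proof}
The function $F+\varphi$ is convex and weakly lower semicontinuous, and $y$ is bounded
on its sublevel sets. So the minimum is attained and $F_c$ is convex. If $x_k\to x$
with $F_c(x_k)\le m$, the minimisers have a weakly convergent subsequence, which gives
$F_c(x)\le m$. Hence $F_c$ is a potential.

For any $(x,y)$, adding the Fenchel--Young inequalities for $F$ and $\varphi$ gives
\begin{equation}\label{eq:sum}
F^*(\xi,u)+\varphi^*(-u)\ge\ip{\xi}{x}-F(x,y)-\varphi(y).
\end{equation}
Taking the supremum proves \eqref{eq:conj}.

A pair $(x,y)$ maximises the right side of \eqref{eq:sum} exactly when
$\xi\in\partial F_c(x)$ and $y$ attains $F_c(x)$. It also does so exactly when
$(\xi,0)\in\partial(F+\varphi)(x,y)$. Since $\varphi$ is continuous, the sum rule
\cite{BC17} gives
$\partial(F+\varphi)(x,y)=\partial F(x,y)+\{0\}\times\partial\varphi(y)$. This proves
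the equivalence and the identity for $F_c(x)$. For such $y,u$, both Fenchel--Young
inequalities are equalities, and hence so is \eqref{eq:conj}.

The set of quadruples $(x,\xi,y,u)$ satisfying the two inclusions is closed. By the
Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec95}, a closed subset of a product
of two Polish spaces has a universally measurable selection on its projection.
Composing this selection with a Borel version of $(x(t),\xi(t))$ gives Lebesgue
measurable $y$ and $u$.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $f$ be a potential on $X$, with $v\in\partial f(a)$ and $v'\in\partial f(a')$.
There are a Lipschitz path $x:[0,1]\to X$ from $a$ to $a'$ and a bounded measurable
$w$ such that $w-\dot x\in\partial f(x)$ almost everywhere.
\end{lemma}

\begin{proof}
The resolvent $R=(I+\partial f)^{-1}$ is defined on all of $X$ and is nonexpansive
\cite{BC17}. Put $z(t)=(1-t)(a+v)+t(a'+v')$ and $x(t)=R(z(t))$. Then $x$ is Lipschitz,
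$x(0)=a$, $x(1)=a'$ and $z-x\in\partial f(x)$. Take $w=\dot x+z-x$.
\end{proof}

\end{document}
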